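\documentclass[aps,prl,twocolumn,floatfix,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Sp}{\mathrm{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A short solution of the Hopfield model with Gaussian patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and complete proof of the variational principle for the free energy of the Hopfield model with Gaussian patterns, at all loads and temperatures, almost surely and in mean. The problem reduces to a bipartite Ising--spherical spin glass. For this model (i) both bounds come from one first-order condition, imposed at an extremum of Guerra's linear interpolation, (ii) the fluctuations of the overlap are read off one covariance identity, (iii) the convexity of the Ising one-body functional follows from the addition formula for $\cosh$ and the Gaussian correlation inequality, and (iv) the spherical one-body functional is identified by two uses of Jensen's inequality. The proof needs no cavity computation, viscosity solution, adaptive path or stochastic calculus.
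\end{abstract}

\maketitle

\paragraph{Introduction.}
Hopfield's network \cite{Hop82} stores $M$ patterns $\xi^1,\dots,\xi^M\in\R^N$ in the energy
\begin{equation}\label{eq:H}
H_N(\sigma)=-\frac1{2N}\sum_{\mu=1}^M(\xi^\mu\cdot\sigma)^2,\qquad\sigma\in\{\pm1\}^N .
\end{equation}
We take the entries of the $N\times M$ matrix $\xi$ to be independent standard Gaussians and let $M/N\to\alpha>0$, the scaling of \cite{AGS85}. Linearizing the square produces a bipartite spin glass whose covariance is a product of two overlaps. A product is not convex, so Guerra's interpolation \cite{Gue03} leaves a remainder of unknown sign. Camilli, Contucci and Mingione \cite{CCM26a} announced a formula for the limit at all loads and temperatures, and outlined a proof that combines Mourrat's Hamilton--Jacobi bound \cite{Mou21} with a cavity computation, as in \cite{CIM26,CM26}.

The proofs that have since appeared use an observation of Aronow and Lopatto \cite{AL26}: the Brascamp--Lieb inequality, together with a transitive symmetry, makes the overlap concentrate. Ali \emph{et al.}\ \cite{Ali26} identify the limit by transferring the Hamilton--Jacobi analysis of \cite{BM26}; its existence is also shown in \cite{BD26}. Formulas of the same type for vector spins are derived in \cite{BCHIM26} from a matrix Brascamp--Lieb inequality. The simplest proof we know, and the closest to ours, is Proposition~3 of \cite{CCM26b} followed by the radial decomposition of \cite{CCM26a}. It steers the interpolation by differential equations, with a different velocity field for each bound. It also rests on a general concentration theorem for hierarchical measures, and imports the analysis of the two one-body functionals from \cite{CIM26,Ho26,CM26}.

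In this Letter the interpolation stays linear, and one elementary comparison gives both bounds. The concentration estimate and the properties of the one-body functionals are all proved here, each by a short argument.

\paragraph{The result.}
A \emph{path} is a bounded nondecreasing function $\rho:[0,1)\to[0,\infty)$. We call it \emph{$K$-step} if it equals a constant $\rho_k$ on $[\frac{k-1}K,\frac kK)$ for $k=1,\dots,K$, and we then put $a_k=\sqrt{2(\rho_k-\rho_{k-1})}$, with $\rho_0=0$. For a function $X_K$ of independent standard Gaussian vectors $g_1,\dots,g_K$, the Parisi recursion is
\begin{equation}\label{eq:rec}
X_k=\frac Kk\log\E_{g_{k+1}}e^{kX_{k+1}/K},\qquad \cR[X_K]=\E X_1 ,
\end{equation}
where $1\le k<K$. The Ising and spherical one-body functionals are
\begin{align}
\psi_\I(\rho)&=\rho_K-\cR\Big[\log\cosh\sum_ka_kg_k\Big],\label{eq:psiI}\\
\psi_\Sp(\rho)&=-\min_{b:\,c_1>0}D(\rho,b),\label{eq:psiS}
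\end{align}
where $c_K=b$, $c_k=c_{k+1}-\frac kKa_{k+1}^2$, and
\begin{equation*}
D=\frac{\rho_1}{c_1}+\sum_{k<K}\frac K{2k}\log\frac{c_{k+1}}{c_k}+\frac{b-1-\log b}2-\rho_K .
\end{equation*}
Neither value changes when $\rho$ is regarded as a $KL$-step path, because the added levels have $a_k=0$. Both functionals are $1$-Lipschitz in $L^1$ (Appendix~\ref{app:one}), so they extend to all paths. They are the functionals of \cite{CIM26,CM26,CCM26a}.

Let $\lambda_\I=\frac1{1+\alpha}$ and $\lambda_\Sp=\frac\alpha{1+\alpha}$. For pairs of paths $\pi=(\pi^\I,\pi^\Sp)$ and $p=(p^\I,p^\Sp)$, write $\la\pi,p\ra=\int_0^1(\pi^\I p^\I+\pi^\Sp p^\Sp)$ and $\kappa(p)=\int_0^1p^\I p^\Sp$, and define
\begin{align}
\psi(\pi)&=\lambda_\I\psi_\I(\pi^\I)+\lambda_\Sp\psi_\Sp(\pi^\Sp),\nonumber\\
\psi^*(p)&=\sup_\pi\{\la\pi,p\ra-\psi(\pi)\},\nonumber\\
f(t)&=\sup_{p^\I\le\lambda_\I,\ p^\Sp\le\lambda_\Sp}\{t\kappa(p)-\psi^*(p)\},\label{eq:hopf}\\
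\varphi_\alpha(\gamma)&=\frac{\alpha\gamma}2-(1+\alpha)f\Big(\frac{(1+\alpha)\gamma}2\Big).\label{eq:phi}
\end{align}
Let $d\omega$ be the uniform probability on the configurations $\omega=(\sigma,\tau)\in\{\pm1\}^N\times\sqrt M\,\mathbb S^{M-1}$, and set
\begin{align*}
p_N(\beta)&=\frac1N\log2^{-N}\sum_\sigma e^{-\beta H_N(\sigma)},\\
Z^{\rm mix}_N(\gamma)&=\int e^{\sqrt{\gamma/N}\,\sigma\cdot\xi\tau}\,d\omega,\\
I_\alpha(s)&=\tfrac\alpha2(s^2-1-\log s^2).
\end{align*}
We prove the main theorem of \cite{CCM26a}: \emph{for all $\alpha,\beta>0$ and $\gamma\ge0$, almost surely and in $L^1$,}
\begin{gather}
\lim_{N\to\infty}\frac1N\log Z^{\rm mix}_N(\gamma)=\varphi_\alpha(\gamma),\label{eq:mix}\\
\lim_{N\to\infty}p_N(\beta)=\sup_{s>0}\{\varphi_\alpha(\beta s^2)-I_\alpha(s)\},\label{eq:main}
\end{gather}
\emph{and the supremum is attained at exactly one radius.}

Besides Gaussian concentration and the textbook cascade representation \eqref{eq:RPC} of $\cR$, we use two general inequalities, once each.

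(BL) If a probability on $\R^d$ has density $e^{-\Phi}$ with respect to the standard Gaussian, with $\Phi$ smooth and convex, then $\Var(v\cdot x)\le|v|^2$ for every $v\in\R^d$ \cite[Theorem~4.1]{BL76}.

(GC) If $x$ is a centered Gaussian vector in $\R^d$ and $\Phi,\Psi:\R^d\to\R$ are even and convex, then $\E e^{-\Phi(x)-\Psi(x)}\ge\E e^{-\Phi(x)}\,\E e^{-\Psi(x)}$. This is the Gaussian correlation inequality for symmetric convex sets \cite{Roy14,LM17}, integrated over sublevel sets.

\paragraph{The mechanism.}
Fix $K$ and let $n=N+M$. Take $g_k=(g_k^\I,g_k^\Sp)\in\R^N\times\R^M$, and adjoin $\xi$ to $g_1$. For $t\ge0$ and a $K$-step pair $\pi$ with amplitudes $a_k^\I,a_k^\Sp$, put
\begin{gather}
\cH=\sqrt{\frac{2t}n}\,\sigma\cdot\xi\tau+\sum_k\big(a_k^\I g_k^\I\cdot\sigma+a_k^\Sp g_k^\Sp\cdot\tau\big),\label{eq:enr}\\
nF_N(t,\pi)=\frac{tNM}n+N\pi^\I_K+M\pi^\Sp_K-\cR\Big[\log\!\int\! e^{\cH}d\omega\Big].\nonumber
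\end{gather}
At $\pi=0$ the recursion reduces to an expectation over $\xi$, so $F_N(t,0)$ does not depend on $K$. Gradients in $\pi$ are taken within the $K$-step pairs, with respect to $\la\cdot,\cdot\ra$. We need four properties.

(P1) $F_N$ is $C^1$ up to the boundary of its domain, $|\partial_tF_N|\le1$, and $\nabla F_N$ is a pair of $K$-step paths bounded by $1$.

(P2) If $a_k^\I\ge n^{-1/4}$ for all $k$, then
\begin{equation*}
|\partial_tF_N-\kappa(\nabla F_N)|\le\delta:=\big(2/K+10Kn^{-1/4}\big)^{1/2}.
\end{equation*}

(P3) $F_N(0,\pi)\to\psi(\pi)$ for every $K$-step pair. By (P1) the convergence is locally uniform.

(P4) $\psi$ is $C^1$ on the $K$-step pairs. Its gradient $p=\nabla\psi(\pi)$ is a $K$-step pair allowed in \eqref{eq:hopf}, and $\psi^*(p)=\la\pi,p\ra-\psi(\pi)$.

Appendix~\ref{app:overlap} proves (P1) and (P2), and Appendix~\ref{app:one} proves (P3) and (P4). From these we shall deduce
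\begin{equation}\label{eq:core}
\lim_{N\to\infty}F_N(t,0)=f(t),\qquad t\ge0 .
\end{equation}
We first check that \eqref{eq:core} implies the theorem.

\paragraph{The radius.}
This step follows \cite{CCM26a,GT15}. Let $\phi_N(x)=\frac1N\log Z_N^{\rm mix}(x^2)$ for $x\ge0$. By \eqref{eq:core} and $|\partial_tF_N|\le1$,
\begin{equation*}
\E\phi_N(x)=\frac{Mx^2}{2N}-\frac nNF_N\Big(\frac{nx^2}{2N},0\Big)\longrightarrow\varphi_\alpha(x^2).
\end{equation*}
As a function of $\xi$, $\phi_N(x)$ is Lipschitz with constant $x\sqrt M/N$. Gaussian concentration and the Borel--Cantelli lemma give \eqref{eq:mix}.

As a function of $x$, $\phi_N$ vanishes at $0$ and is Lipschitz with constant $\|\xi\|\sqrt M/N$. The operator norm satisfies $\mathbb P(\|\xi\|>\sqrt N+\sqrt M+y)\le e^{-y^2/2}$ \cite[Theorem~II.13]{DS01}. Hence, almost surely, these constants have a finite supremum $A$, we have $\phi_N(x)\le Ax$, and $\phi_N(x)\to\varphi_\alpha(x^2)$ locally uniformly.

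Now write $e^{-\beta H_N(\sigma)}=\E_z\exp(\sqrt{\beta/N}\,\sigma\cdot\xi z)$ with $z$ standard Gaussian in $\R^M$. In polar coordinates $z=s\tau$,
\begin{equation*}
e^{Np_N(\beta)}=C_M\int_0^\infty e^{N\phi_N(\sqrt\beta s)-MI_\alpha(s)/\alpha}\,\frac{ds}s,
\end{equation*}
where $C_M\sim\sqrt{M/\pi}$ by Stirling's formula. The two ends of the integral are negligible, since $\phi_N(x)\le Ax$ while $I_\alpha$ grows like $|\log s|$ at zero and like $s^2$ at infinity. Laplace's method gives \eqref{eq:main} almost surely. The bound $0\le p_N\le\beta\|\xi\|^2/2N$ gives uniform integrability, hence convergence in $L^1$. Finally, $f$ is convex by \eqref{eq:hopf}, so the function maximized in \eqref{eq:main} is strictly concave in $s^2$. It tends to $-\infty$ at both ends, and therefore has exactly one maximizer.

\paragraph{The mixed model.}
We prove \eqref{eq:core}. Fix $t$ and $K$, and let $\cC$ be the compact convex set of $K$-step pairs bounded by $t$. Define $\eta$ by $\eta_k^\I=k/(2\sqrt n)$ and $\eta^\Sp=0$. Adding $\eta$ to a pair makes (P2) applicable, and by (P1) it changes $F_N$ by at most $K/\sqrt n$.

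Let $\chi$ be any $C^1$ function on $\cC$ whose gradient is everywhere a pair of $K$-step paths bounded by $1$. For $r\in[0,1]$ and $\pi\in\cC$ put
\begin{align*}
W_r(\pi)&=F_N\big(rt,(1-r)\pi+\eta\big)-(1-r)\chi(\pi),\\
B(\pi)&=\chi(\pi)-\la\pi,\nabla\chi(\pi)\ra+t\kappa(\nabla\chi(\pi)).
\end{align*}
The first term of $W_r$ is Guerra's interpolation, and $W_1=F_N(t,\eta)$ is constant. We claim that
\begin{equation}\label{eq:comp}
\begin{aligned}
F_N(t,\eta)&\le\max_\cC W_0+\max_\cC B+t\delta,\\
F_N(t,\eta)&\ge\min_\cC W_0+\min_\cC B-t\delta .
\end{aligned}
\end{equation}

Take $c>\max_\cC B+t\delta$ and $r_0<1$, and let $(r,\pi)$ maximize $W_r(\pi)-cr$ on $[0,r_0]\times\cC$. Write $\hat p=\nabla F_N$ and $p=\nabla\chi$ for the gradients at this point. Since $\nabla W_r=(1-r)(\hat p-p)$, maximality in $\pi$ gives
\begin{equation*}
\la\pi',\hat p-p\ra\le\la\pi,\hat p-p\ra\qquad\text{for all }\pi'\in\cC .
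\end{equation*}
The pair $\pi'=(t\hat p^\Sp,tp^\I)$ belongs to $\cC$, and for it the left side is exactly $t\kappa(\hat p)-t\kappa(p)$. Using (P2) and then this inequality,
\begin{align*}
\partial_rW_r(\pi)&\le t\kappa(\hat p)+t\delta-\la\pi,\hat p\ra+\chi(\pi)\\
&\le B(\pi)+t\delta<c .
\end{align*}
At a maximum with $r>0$ we would have $\partial_rW_r\ge c$. So $r=0$, and $W_{r_0}\le\max_\cC W_0+cr_0$. Letting $r_0\uparrow1$ and decreasing $c$ proves the first line of \eqref{eq:comp}. For the second, take $c<\min_\cC B-t\delta$ and minimize instead. The same $\pi'$ is used, and every inequality is reversed.

As $N\to\infty$ we have $\delta\to\sqrt{2/K}$, and $W_0\to\psi-\chi$ uniformly on $\cC$ by (P3). It remains to choose $\chi$.

First take $\chi=\psi$. Then $W_0\to0$, and (P4) gives $B=t\kappa(\nabla\psi)-\psi^*(\nabla\psi)\le f(t)$. Hence
\begin{equation*}
\limsup_NF_N(t,0)\le f(t)+t\sqrt{2/K}.
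\end{equation*}
Next let $p$ be any pair allowed in \eqref{eq:hopf}. Let $p^{(K)}\le p$ be the $K$-step pair that agrees with $p$ at the left endpoints of the steps, and take $\chi=\la\cdot,p^{(K)}\ra$. Then $B=t\kappa(p^{(K)})$. Since paths are nonnegative, $\psi-\chi\ge\psi-\la\cdot,p\ra\ge-\psi^*(p)$. Hence
\begin{equation*}
\liminf_NF_N(t,0)\ge t\kappa(p^{(K)})-\psi^*(p)-t\sqrt{2/K}.
\end{equation*}
Let $K\to\infty$ in both bounds, noting that $\kappa(p^{(K)})\to\kappa(p)$, and take the supremum over $p$. This proves \eqref{eq:core}.

\paragraph{Discussion.}
The comparison \eqref{eq:comp} is a maximum principle, in the tradition of \cite{Mou21}. Its lower half with linear $\chi$ is close to the constrained minimization in \cite[Section~6]{BCHIM26}, and $\pi'$ is a secant of the covariance, as is the velocity used for that bound in \cite{CCM26b}. The economy lies in the other half. Testing against $(1-r)\psi$ gives the bound that otherwise requires a cavity computation \cite{CIM26,CM26}, joint convexity at finite $N$ \cite{BCHIM26}, or a second adaptive flow \cite{CCM26b}. The convexity of $\psi_\I$ was first proved in \cite{CIM26,Ho26}, by a sign analysis of second derivatives. We are not aware of an earlier derivation from (GC), which enters nowhere else in the proof. We have not pursued the rate of convergence obtained in \cite{CCM26b}. For the consequences of \eqref{eq:main}, on the phase diagram and on replica symmetry breaking, we refer to \cite{CCM26a}.

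\appendix

\section{The overlap computation}\label{app:overlap}

\emph{(a) The tilted measure.}
Let $\cH(g,\omega)$ be an energy, with $g=(g_1,\dots,g_K)$ and $\omega$ in a probability space. Start \eqref{eq:rec} from $X_K=\log\int e^{\cH}d\omega$, and write $\cR(\cH)$ for the result. Let $\bP$ be the law of $(g,\omega)$ whose density, with respect to the Gaussian measure times $d\omega$, is
\begin{equation}\label{eq:dens}
e^{\cH-X_K}\prod_{k<K}e^{\frac kK(X_{k+1}-X_k)}=\exp\Big(\cH-\frac1K\sum_{k=1}^KX_k\Big).
\end{equation}
The factors on the left are the conditional densities of $\omega$ given $g$, and of $g_{k+1}$ given $g_1,\dots,g_k$. We write $\bE$ for the expectation under $\bP$, and $\bE_k,\Var_k$ for the mean and variance given $g_1,\dots,g_k$. In every use below, either $\cH$ is linear in $g$ with bounded coefficients, so that the $X_k$ have bounded derivatives of each order $\ge1$, or $\bP$ is Gaussian. This justifies all differentiations and integrations by parts.

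Replace $\cH$ by $\cH+\theta V$ and differentiate \eqref{eq:rec} in $\theta$. We get $\dot X_k=\bE_kV$, $\ddot X_K=\Var_KV$, and
\begin{equation*}
\ddot X_k=\bE_k\ddot X_{k+1}+\tfrac kK\Var_k(\bE_{k+1}V).
\end{equation*}
By the law of total variance and downward induction,
\begin{equation}\label{eq:der}
\dot X_k=\bE_kV,\qquad\ddot X_k\ge\tfrac1K\Var_kV .
\end{equation}
In particular, each $X_k$ is convex in $g$ when $\cH$ is linear in $g$. For a second energy $\cH'$, Jensen's inequality at each level gives $X_k'-X_k\ge\bE_k(\cH'-\cH)$, and so
\begin{equation}\label{eq:jensen}
\cR(\cH')\ge\cR(\cH)+\bE(\cH'-\cH).
\end{equation}

Suppose that a block $g'$ of $g_j$ enters $\cH$ only through a term $\sqrt{2y}\,g'\cdot v(\omega)$. By \eqref{eq:der}, $\nabla_{g'}X_k=\sqrt{2y}\,\bE_kv$ for $k\ge j$, and this gradient vanishes for $k<j$. Gaussian integration by parts against \eqref{eq:dens} gives
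\begin{equation}\label{eq:ibp}
\partial_y\cR=\frac{\bE[g'\cdot v]}{\sqrt{2y}}=\bE|v|^2-\frac1K\sum_{k\ge j}\bE|\bE_kv|^2 .
\end{equation}
The right side is continuous up to $y=0$.

\emph{(b) Proof of (P1).}
Take $\cH$ as in \eqref{eq:enr}. Let $\omega'$ be a copy of $\omega$, conditionally independent of it given $g_1,\dots,g_k$, and put $R_k^\I=\sigma\cdot\sigma'/n$ and $R_k^\Sp=\tau\cdot\tau'/n$. Both lie in $[-1,1]$. Apply \eqref{eq:ibp} with $y=t$ and $v=\sigma\otimes\tau/\sqrt n$, and then with $y$ an increment of $\pi^\I$ or $\pi^\Sp$ and $v=\sigma$ or $\tau$. The terms $\bE|v|^2$ cancel against the constants in $F_N$, which leaves
\begin{equation}\label{eq:grad}
\partial_tF_N=\frac1K\sum_k\bE[R^\I_kR^\Sp_k],\qquad(\nabla F_N)_k=(\bE R_k^\I,\bE R_k^\Sp).
\end{equation}
The numbers $q_k:=\bE R_k^\I=\bE|\bE_k\sigma|^2/n$ are nonnegative and nondecreasing, because $\bE_k\sigma$ is a martingale. The same holds for $\tau$, and (P1) follows.

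\emph{(c) A linear statistic.}
Assume $a_j^\I\ge\varepsilon:=n^{-1/4}$ for all $j$, and let $L_j=\sigma\cdot g_j^\I/(na_j^\I)$. The argument of this step is that of \cite{AL26}. Given $\omega$, the exponent in \eqref{eq:dens} is concave in $g$. So (BL) gives
\begin{equation*}
\Var(L_j\mid\omega)\le\frac{N}{(na_j^\I)^2}\le\varepsilon^2 .
\end{equation*}
For a diagonal sign matrix $\Delta$ and an orthogonal matrix $O$, the map
\begin{equation*}
(\sigma,\tau,\xi,g_k^\I,g_k^\Sp)\mapsto(\Delta\sigma,O\tau,\Delta\xi O^{\mathsf T},\Delta g_k^\I,Og_k^\Sp)
\end{equation*}
preserves the reference measures, $\cH$, every $X_k$, and $L_j$. These maps act transitively on $\omega$. Hence $\bE[L_j\mid\omega]$ is constant, and $\Var L_j\le\varepsilon^2$.

\emph{(d) The covariance identity.}
Let $Y_k=\sigma\cdot\bE_k\sigma/n$, which is the mean of $R_k^\I$ given $\omega,g_1,\dots,g_k$. Consider the derivative $\partial_j=(na_j^\I)^{-1}\sigma\cdot\nabla_{g_j^\I}$ at fixed $\omega$. On $X_k$, for $k\ge j$, it acts as the perturbation $V(\omega')=\sigma\cdot\sigma'/n$ with $\sigma$ frozen, whatever the value of $j$. Let $T_k$ be $\ddot X_k$ for this $V$. By \eqref{eq:der},
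\begin{gather*}
\partial_j\cH=N/n,\quad\partial_jX_k=\mathbf 1_{j\le k}Y_k,\quad\partial_jY_k=\mathbf 1_{j\le k}T_k,\\
KT_k\ge\Var(R_k^\I\mid\omega,g_1,\dots,g_k).
\end{gather*}
Integrating $L_j(Y_k-\bE Y_k)$ by parts against \eqref{eq:dens} gives
\begin{equation*}
\Cov(L_j,Y_k)=\mathbf 1_{j\le k}\bE T_k-\frac1K\sum_{l\ge j}\Cov(Y_l,Y_k).
\end{equation*}
This also holds for $j=K+1$ if $L_{K+1}=0$. The left side is at most $\varepsilon$ in absolute value, by (c) and $|Y_k|\le1$. Subtracting the identities for $j$ and $j+1$ yields a relation of Ghirlanda--Guerra type \cite{GG98}:
\begin{equation}\label{eq:cov}
\big|\Cov(Y_j,Y_k)-\mathbf 1_{j=k}\,K\bE T_k\big|\le2K\varepsilon .
\end{equation}

\emph{(e) Proof of (P2).}
By \eqref{eq:cov}, consecutive $Y_k$ are almost uncorrelated. They are also close to each other, so their variances must be small. Precisely, set $Y_0=q_0=0$. Cauchy--Schwarz and the orthogonality of martingale increments give $\bE(Y_k-Y_{k-1})^2\le q_k-q_{k-1}$. Therefore
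\begin{align*}
\Var Y_k&\le\Var(Y_k-Y_{k-1})+2\Cov(Y_{k-1},Y_k)\\
&\le q_k-q_{k-1}+4K\varepsilon .
\end{align*}
The case $j=k$ of \eqref{eq:cov} then gives
\begin{align*}
\Var R_k^\I&\le\Var Y_k+K\bE T_k\le2\Var Y_k+2K\varepsilon\\
&\le2(q_k-q_{k-1})+10K\varepsilon .
\end{align*}
The sum over $k$ telescopes, so $\frac1K\sum_k\Var R_k^\I\le\delta^2$. By \eqref{eq:grad},
\begin{equation*}
\partial_tF_N-\kappa(\nabla F_N)=\frac1K\sum_k\Cov(R_k^\I,R_k^\Sp).
\end{equation*}
Since $|R_k^\Sp|\le1$, Cauchy--Schwarz bounds this by $\delta$ in absolute value.

\section{The one-body functionals}\label{app:one}

Throughout, $\rho$ is a $K$-step path and $h=\sum_ka_kg_k$.

\emph{(a) The multiplier.}
Differentiating $D$ gives
\begin{equation*}
2\partial_bD=1-\frac1b-\frac{2\rho_1}{c_1^2}-\sum_{k<K}\frac{a_{k+1}^2}{c_kc_{k+1}} .
\end{equation*}
This has a positive derivative in $b$ and tends to $1$ as $b\to\infty$. It is at most $1-1/c_1$, because $a_{k+1}^2\ge c_{k+1}-c_k$. So the minimizer $b(\rho)$ in \eqref{eq:psiS} exists and is unique, and it is smooth by the implicit function theorem. From now on $b=b(\rho)$.

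\emph{(b) Proof of (P3).}
We compare the sphere with a Gaussian, as in \cite{Tal06,CM26}. Let $g_k\in\R^M$, and let the spin $z\in\R^M$ have the standard Gaussian as its reference measure. Then $\hat z=\sqrt Mz/|z|$ is uniform on the sphere. Consider
\begin{equation*}
\cH_\circ=h\cdot\hat z,\qquad\cH_b=h\cdot z-\tfrac{b-1}2(|z|^2-M).
\end{equation*}
For $\cH_b$, Gaussian integration shows that $X_k$ equals $|\sum_{j\le k}a_jg_j|^2/(2c_k)$ plus a constant. Collecting the constants gives $\cR(\cH_b)=M(D+\rho_K)$.

Under the tilted measure of $\cH_b$, the $M$ coordinates of $(g,z)$ are independent centered Gaussian vectors, with a common law that does not depend on $M$. In particular $\bE|h|^2=O(M)$. By \eqref{eq:der}, the equation $\partial_bD=0$ reads $\bE|z|^2=M$, so $z$ is again standard Gaussian. Thus
\begin{equation*}
\bE|z-\hat z|^2\le\bE(|z|^2-M)^2/M=2,
\end{equation*}
and $\bE(\cH_\circ-\cH_b)=\bE[h\cdot(\hat z-z)]=O(\sqrt M)$.

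Under the tilted measure of $\cH_\circ$, the radius $|z|$ keeps its reference law and is independent of $(g,\hat z)$. So
\begin{equation*}
\bE(\cH_b-\cH_\circ)=\big(\bE|z|/\sqrt M-1\big)\,\bE[h\cdot\hat z]=O(\sqrt M),
\end{equation*}
because the first factor is at most $\sqrt{2/M}$ in absolute value and the second lies in $[0,2\rho_KM]$ by \eqref{eq:ibp}.

Applying \eqref{eq:jensen} in both directions gives
\begin{equation*}
\cR(\cH_\circ)=M\big(\rho_K-\psi_\Sp(\rho)\big)+O(\sqrt M).
\end{equation*}
The recursion $\cR$ is additive over independent subsystems. Hence $F_N(0,\pi)=\frac Nn\psi_\I(\pi^\I)+\frac Mn\psi_\Sp(\pi^\Sp)+o(1)$, which is (P3).

\emph{(c) The gradients.}
Apply \eqref{eq:ibp} to a single spin $x$. For $\psi_\I$ this is an Ising spin with energy $hx$. For $\psi_\Sp$ it is $z$, with $M=1$ and energy $\cH_b$; the variation of $b(\rho)$ does not contribute, since $\partial_bD=0$. In both cases $\bE x^2=1$, so both functionals are $C^1$ with gradient
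\begin{equation*}
\big(\bE(\bE_kx)^2\big)_{k\le K}.
\end{equation*}
This is a $K$-step path bounded by $1$, which also proves the Lipschitz bound used after \eqref{eq:psiS}. If $a_{k+1}=0$, then $\bE_{k+1}x=\bE_kx$. So the gradient is the same function on $[0,1)$ when $\rho$ is regarded as a $KL$-step path.

\emph{(d) Convexity of $\psi_\Sp$.}
As in \cite{CM26}, minimize over $\ell=c_1>0$ instead of $b$. Then $c_k=\ell+\frac2K\sum_{j\le k}(\rho_k-\rho_j)$ is affine in $\rho$, and summation by parts gives
\begin{equation*}
D=\frac{\rho_1}\ell+\frac{\ell-1-K\log\ell}2+\frac K2\sum_{k=2}^K\frac{\log c_k}{k(k-1)}-\int_0^1\!\rho .
\end{equation*}
For each $\ell$ this is concave in $\rho$. So $\psi_\Sp=\max_\ell(-D)$ is convex on the $K$-step paths.

\emph{(e) Convexity of $\psi_\I$.}
We use the following form of the Ruelle cascade \cite[Theorem~2.9]{Pan13}. There are random weights $w_i\ge0$, indexed by $i\in\mathbb N^{K-1}$ and summing to one, such that for every Lipschitz function $X$
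\begin{equation}\label{eq:RPC}
\cR[X]=\E\log\sum_iw_i\,e^{X(g_{1,i},\dots,g_{K,i})}.
\end{equation}
Here $g_{k,i}$ is a standard Gaussian vector attached to the first $k-1$ entries of $i$. Vectors attached to different initial segments are independent of each other and of $w$.

We duplicate the system and pass to sums and differences, in the manner of \cite{Gin70}. Let $h,h'$ be independent scalar fields for two $K$-step paths $\rho,\rho'$, and put $u_i=h_i+h_i'$ and $v_i=h_i-h_i'$. Set $S(u)=\frac12\sum_iw_i\cosh u_i$. Additivity of $\cR$, the representation \eqref{eq:RPC}, and the identity $2\cosh h\cosh h'=\cosh u+\cosh v$ give
\begin{equation}\label{eq:dup}
\rho_K+\rho_K'-\psi_\I(\rho)-\psi_\I(\rho')=\E\log\big(S(u)+S(v)\big).
\end{equation}
Given $w$, the family $(u,v)$ is centered Gaussian, and $S$ is even and convex. Apply (GC) to finite partial sums of $S$ and use dominated convergence. For every $y>0$ this gives
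\begin{equation*}
\E\big[e^{-yS(u)-yS(v)}\,\big|\,w\big]\ge\E\big[e^{-yS(u)}\,\big|\,w\big]\,\E\big[e^{-yS(v)}\,\big|\,w\big].
\end{equation*}
The right side depends on the paths only through $\rho+\rho'$, which determines the covariance of $u$ and that of $v$. Equality holds when $\rho=\rho'$, since $u$ and $v$ are then uncorrelated and hence independent. So the left side can only decrease when both paths are replaced by $\bar\rho=(\rho+\rho')/2$. Now insert
\begin{equation*}
\log x=\int_0^\infty\big(e^{-y}-e^{-xy}\big)\frac{dy}y,\qquad x=S(u)+S(v)\ge1,
\end{equation*}
whose integrand is nonnegative. It shows that \eqref{eq:dup} can only increase under this replacement. That is, $\psi_\I(\rho)+\psi_\I(\rho')\ge2\psi_\I(\bar\rho)$. Being continuous, $\psi_\I$ is convex on the $K$-step paths.

\emph{(f) Proof of (P4).}
Let $\pi$ be a $K$-step pair and $p=\nabla\psi(\pi)$. By (c), $p$ is allowed in \eqref{eq:hopf}, and it is also the gradient among the $KL$-step pairs, for every $L$. By (d) and (e),
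\begin{equation*}
\psi(\pi')\ge\psi(\pi)+\la\pi'-\pi,p\ra
\end{equation*}
for all such pairs $\pi'$. They are dense in $L^1$ among all pairs, so the inequality holds for every $\pi'$. This says that $\psi^*(p)=\la\pi,p\ra-\psi(\pi)$, and the proof is complete.

\end{document}
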